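# The cost of adapting to local curvature for deterministic methods without function evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study how well a deterministic method for smooth nonconvex minimization can adapt to local curvature if it never evaluates the objective. On each level set below the initial value, consider the largest norm of the Hessian, and let $L$ and $\bar L$ bound its maximum and its mean over the levels. With $F$ a bound on the initial gap, put $T=\bar LF\epsilon^{-2}$ and $\kappa=L/\bar L$. The ratio test yields an $\epsilon$-stationary point in $\mathcal O(T\log 2\kappa)$ evaluations, whereas gradient descent with stepsize $1/L$ guarantees $\mathcal O(\kappa T)$. We prove that, as $T\to\infty$ with $\ln\kappa=\Theta(\ln T)$, the optimal worst-case number of gradient evaluations for deterministic function-free methods that know these bounds is
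$$T\exp\big((1+o(1))\sqrt{\ln\kappa\,\ln\ln\kappa}\big).$$
It is attained in every dimension by a trust-region method with a precomputed, nonmonotone sequence of radii. The lower bound holds already in dimension one, even if all derivatives are available. The optimal number is $\Theta(\kappa T)$ when $\kappa\le\ln T$, and $(\ln\kappa)^{\Theta(\ln T)}$ when $\ln^3T\le\ln\kappa\le T$. The proofs connect radius updates with the universal trees of parity games.

**Keywords** Unconstrained optimization · Trust-region method · Objective-function-free optimization · Worst-case complexity · Lower bounds

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is twice continuously differentiable and bounded from below. The goal is an *$\epsilon$-stationary point*, that is, a point with $\|\nabla f(x)\|\le\epsilon$. With a linear model, the standard trust-region method [5] computes
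$$d_k=-\Delta_k\frac{\nabla f(x_k)}{\|\nabla f(x_k)\|},\qquad \rho_k=\frac{f(x_k)-f(x_k+d_k)}{\Delta_k\|\nabla f(x_k)\|},\tag{1.2}$$
and sets
$$(x_{k+1},\Delta_{k+1})=\begin{cases}(x_k+d_k,\,2\Delta_k),&\text{if }\rho_k\ge 1/2,\\ (x_k,\,\Delta_k/2),&\text{otherwise.}\end{cases}\tag{1.3}$$
Function values serve two purposes here. They locate a safe radius when the Lipschitz constant is unknown. They also let the radius grow again once a strongly curved region has been passed.

Grapiglia and Stella [9] showed that gradients suffice for the first purpose. Their method AdaTrust has a conservative variant, in which the radius can only shrink relative to the gradient norm, and a flexible variant, in which it can also grow. The flexible variant is much better in their experiments, yet its complexity bound is slightly worse. This leaves a question about the second purpose: *can a method without function evaluations provably profit from regions of low curvature, and how closely can it match the ratio test?*

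To make the question quantitative, consider the curvature profile
$$\lambda(t)=\sup\{\|\nabla^2f(x)\|:f(x)=t\}.$$
Let $F\ge f(x_0)-\inf f$. Let $L$ and $\bar L\le L$ bound the supremum and the mean of $\lambda$ on $[f(x_0)-F,f(x_0)]$, and put
$$T=\frac{\bar LF}{\epsilon^2},\qquad \kappa=\frac L{\bar L}.\tag{1.4}$$
The familiar bound $LF\epsilon^{-2}$ equals $\kappa T$, and $\kappa$ can be very large. For example, let $f=(\delta^2+\|R\|^2)^{1/2}$, where the residual map $R$ has first and second derivatives bounded by $J$ and $H$. Then $\lambda(t)\le H+J^2/t$ for $t\ge\delta$. The resulting $L$ grows like $1/\delta$, while $\bar L$ grows only like $\ln(1/\delta)$.

Method (1.2)–(1.3) needs $\mathcal O(T\log2\kappa)$ evaluations, plus a logarithmic term that depends on $\Delta_0$ (Proposition 1). In high dimension no method can improve on $\Omega(T)$ [3]. In contrast, both variants of AdaTrust, as implemented in [9], may need $\Omega(\kappa T)$ evaluations (Proposition 2).

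In this paper we determine what the best deterministic function-free method can achieve. Let $N^*(T,\kappa)$ be the optimal dimension-free worst-case number of evaluations when $\epsilon,F,L,\bar L$ are known but $\lambda$ is not. Theorem 3 shows that, as $T\to\infty$,
$$N^*(T,\kappa)=\begin{cases}\Theta(\kappa T),&\kappa\le\ln T,\\[2pt] T\exp\Big((1+o(1))\sqrt{\ln\kappa\,\ln\dfrac{\ln^2T}{\ln\kappa}}\Big),&\ln\ln T\ll\ln\kappa\ll\ln^2T,\\[6pt] (\ln\kappa)^{\Theta(\ln T)},&\ln^3T\le\ln\kappa\le T.\end{cases}\tag{1.5}$$
Here $a\ll b$ means $a/b\to0$. The middle range includes $\kappa=T^a$ for every fixed $a>0$. There the factor $\kappa$ can be reduced to $\kappa^{o(1)}$, but not to a power of $\log\kappa$. In the last range the ratio test gives a bound polynomial in $T$, and no deterministic function-free method does.

Other function-free methods and analyses appear in [10, 14, 16–18]. For nonconvex functions with a bounded Hessian, the dimension-free guarantees known to us use the maximal curvature, and none is better than $\mathcal O(\kappa T)$. Chewi, Bubeck and Salim [4] proved that this order is optimal for deterministic gradient-only methods when $\kappa=1$. We use their device of reporting the same derivative at every query. Adaptation to local curvature from gradients alone is known for convex functions [13]. For methods that use function values, refined bounds by regions or under generalized smoothness are given in [6, 8].

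Two combinatorial ideas come from parity games. Our recursion for the radii adapts the universal trees of Jurdziński and Lazić [11], in the recursive form used by Parys [15]. The counting step in our lower bound adapts that of Czerwiński et al. [7]. With two radii, the schedule resembles the restart sequence of [12]. Recursive stepsize schedules have also been used for convex acceleration [1, 2]. What is new here is the pair of reductions showing that these trees govern function-free adaptation, and the resulting bounds (1.5).

Section 2 presents the method and its analysis. Section 3 proves the lower bounds and derives (1.5). Section 4 concludes.

## 2 Algorithm and its worst-case complexity analysis

Fix an integer $h\ge0$ and radii $0<s_0<\dots<s_{h+1}$ with
$$r_j:=s_{j+1}/s_j\ge4,\qquad j=0,\dots,h.$$
The last radius only serves to define $r_h$. A schedule is a word in the letters $0,\dots,h$, where the letter $j$ calls for one step with radius $s_j$. For $w>0$, define by concatenation
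$$U_j(w)=\begin{cases}\text{the empty word},&\text{if }j=-1\text{ or }wr_j\le1,\\ U_j(w/2)\;\,j\;\,U_{j-1}(w)\;\,U_j(w/2),&\text{otherwise,}\end{cases}\tag{2.1}$$
and
$$W=U_0(w)\,U_1(w)\cdots U_h(w).\tag{2.2}$$
For instance, if $r_0=r_1=4$, then $U_1(2)=10\;1000\;10\;10000000\;10\;1000\;10$.

**Algorithm 1. Scheduled Trust-Region Method**

**Step 0.** Choose $x_0$, $\epsilon$, $h$, the radii $s_j$ and $w$. Let $j_0,j_1,\dots$ be the letters of $W$. Set $k:=0$.

**Step 1.** If $\|\nabla f(x_k)\|\le\epsilon$, stop.

**Step 2.** Put $\Delta_k=s_{j_k}$ and choose $d_k$ such that
$$\|d_k\|\le\Delta_k,\qquad\nabla f(x_k)^Td_k\le-\epsilon\Delta_k.\tag{2.3}$$

**Step 3.** Put $x_{k+1}=x_k+d_k$. If letters remain, set $k:=k+1$ and go to Step 1.

**Remark 1** The step in (1.2) satisfies (2.3). A step from any quadratic model may replace it whenever that step satisfies (2.3). Every step is accepted and costs one gradient.

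We work under the following assumptions, with $T$ and $\kappa\ge1$ as in (1.4).

**A1.** The function $f$ is twice continuously differentiable, and $f(x)\ge f(x_0)-F$ for all $x$.

**A2.** There is a Borel function $\lambda:[f(x_0)-F,f(x_0)]\to[0,L]$ with $\int\lambda\le\bar LF$ such that $\|\nabla^2f(x)\|\le\lambda(f(x))$ whenever $f(x)\le f(x_0)$.

No bound on the Hessian is needed above the initial value. The parameters will satisfy
$$\frac{\epsilon}{16L}\le s_0\le\frac{\epsilon}{8L},\qquad r_0r_1\cdots r_h\ge\kappa,\qquad w\ge65(h+1)T.\tag{2.4}$$

In Lemmas 1–5 we assume A1, A2 and $T\ge1$, and we normalize $\epsilon=1$ by dividing $f$ by $\epsilon$. Extend $\lambda$ by zero below $f(x_0)-F$, and write $\mu(a,b)=\int_a^b\lambda$. The total mass is at most $T$.

A *level* is a number $b\le f(x_0)$. We call it *$s$-regular* if
$$\mu(b-u,b)\le\tfrac18\max\{1,u/s\}\qquad\text{for all }u>0.\tag{2.5}$$
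An $s$-regular level is $s'$-regular for all $s'\le s$, and every level is $1/(8L)$-regular.

A long step may increase $f$ without any sign of this in the gradients at its endpoints. The first lemma shows that it cannot carry $f$ above a regular level.

**Lemma 1** *Let $b$ be $s$-regular and $f(x)\le b$. If $\|d\|\le s$ and $\nabla f(x)^Td\le-\gamma s$ with $\gamma\ge1$, then $f(x+d)\le b-\gamma s/2$.*

*Proof* Put $\phi(\theta)=f(x+\theta d/s)$, so that $\phi'(0)\le-\gamma$. Let $\theta_1\in(0,s]$ be maximal with $\phi\le b$ on $[0,\theta_1]$. If $\phi(\theta_1)<b$, then $\theta_1=s$. Define $u$ and $M$ by
$$b-u=\min_{[0,\theta_1]}\phi,\qquad M=\mu(b-u,b).$$
On $[0,\theta_1]$, A2 gives $|(\phi'^2)'|\le2\lambda(\phi)|\phi'|$. By a change of variables, $\phi'^2$ varies by at most $2M$ on any subinterval whose interior contains no zero of $\phi'$.

*Case I: $u\le2\gamma s$.* By (2.5), $2M\le\gamma/2\le\gamma^2/2$. Hence $\phi'$ cannot have a first zero, and $\phi'\le-\gamma/\sqrt2$ on $[0,\theta_1]$. Thus $\theta_1=s$ and $\phi(s)\le b-\gamma s/\sqrt2$.

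*Case II: $u>2\gamma s$.* Now $2M\le u/(4s)$. At a point where $\phi'>0$, comparison with the preceding zero of $\phi'$ gives
$$\phi'\le\sqrt{2M}\le\tfrac12\sqrt{u/s}\le u/(2s).$$
Integrating from a minimizer of $\phi$, we get $\phi(\theta_1)\le b-u/2<b-\gamma s$. Again $\theta_1=s$, and the claim follows. □

The next two lemmas show that regular levels are plentiful. Their proofs, in the Appendix, are classical covering and rising-sun arguments.

**Lemma 2** *Let $0<\delta\le s$. A set of levels that are not $s$-regular and are pairwise at least $\delta$ apart has at most $16Ts/\delta$ elements.*

**Lemma 3** *If $b$ is $s$-regular, then $[b-s/2,\,b-s/4]$ contains an $(s/4)$-regular level.*

We now describe the radii that one would use if $\lambda$ were known. We say that a word *maps $S$ into $S'$* if every execution of its steps from a point of $S$ either stops at Step 1 or ends in $S'$.

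**Lemma 4** *Under (2.4) there are levels $f(x_0)=b_0>\dots>b_P$ and orders $o_0,\dots,o_P\in\{0,\dots,h\}$ such that the sets $S_i=\{x:f(x)\le b_i\}$ have the following properties.*

*(a) $S_P=\emptyset$, $o_P=h$, and $o_{i+1}\ge o_i-1$ for $i<P$.*

*(b) Every letter $j\le o_i$ maps $S_i$ into itself. For $i<P$, the letter $o_i$ maps $S_i$ into $S_{i+1}$.*

*(c) $\sum_{i<P}1/r_{o_i}<w$.*

*Proof* Given $b_i$, let $o_i$ be the largest $j\le h$ for which $b_i$ is $s_j$-regular. It exists because $s_0\le1/(8L)$. If $b_i<f(x_0)-F$, put $P=i$. Then $S_P=\emptyset$ and $o_P=h$. Otherwise, Lemma 3 gives an $(s_{o_i}/4)$-regular level
$$b_{i+1}\in[b_i-s_{o_i}/2,\;b_i-s_{o_i}/4].$$
The construction terminates. Property (a) holds because all $r_j\ge4$, and (b) follows from Lemma 1.

Levels of a given order $j$ are at least $s_j/4$ apart. If $j<h$, they are not $s_{j+1}$-regular, so Lemma 2 bounds their number by $64r_jT$. By (2.4), $s_h\ge1/(16\bar Lr_h)$. Hence at most $1+4F/s_h\le1+64r_hT$ indices $i<P$ have order $h$. The sum in (c) is therefore at most $64(h+1)T+1/4<w$. □

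The fixed words (2.1) can follow every such sequence. Write
$$\omega(p,q)=\sum_{p\le i<q}1/r_{o_i}.$$

**Lemma 5** *Let $0\le j\le h$, $0\le p\le q\le P$ and $\omega(p,q)<v$. Suppose that $o_p\ge j$, $o_q\ge j$, and $o_i\le j$ for $p\le i<q$. Then $U_j(v)$ maps $S_p$ into $S_q$.*

*Proof* We use induction on the length of $U_j(v)$. If $p=q$, Lemma 4(b) applies, since all letters are at most $j$. If $p<q$, then $o_p=j$ and $1/r_j<v$, so the second line of (2.1) is in force.

Let $p'$ be the largest index in $[p,q)$ with $o_{p'}=j$ and $\omega(p,p')<v/2$. Let $q'\le q$ be the first index after $p'$ with $o_{q'}\ge j$. Either $q'=q$, or the maximality of $p'$ gives $\omega(p,q')\ge v/2$. In both cases $\omega(q',q)<v/2$.

By induction, the first copy of $U_j(v/2)$ maps $S_p$ into $S_{p'}$. The letter $j$ then leads into $S_{p'+1}$. If $j=0$, then $q'=p'+1$. If $j\ge1$, then $o_{p'+1}\ge j-1$ by Lemma 4(a), and $o_i\le j-1$ for $p'<i<q'$. By induction, $U_{j-1}(v)$ maps $S_{p'+1}$ into $S_{q'}$. Finally, the second copy of $U_j(v/2)$ maps $S_{q'}$ into $S_q$. □

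**Theorem 1** *Suppose that A1, A2 and (2.4) hold and that $T\ge1$. Put $m=\lceil\log_2(w\max_jr_j)\rceil$. Then Algorithm 1 finds an $\epsilon$-stationary point after at most*
$$2w\sum_{j=0}^hr_j\binom{m+1+h-j}{h-j}\tag{2.6}$$
*gradient evaluations. All iterates satisfy $f(x_k)\le f(x_0)$.*

*Proof* For $0\le j\le h$, let $p_j$ be the first index of order at least $j$, and put $p_{h+1}=P$. Note that $p_0=0$. By Lemmas 4(c) and 5, $U_j(w)$ maps $S_{p_j}$ into $S_{p_{j+1}}$. By Lemma 4(b), its intermediate iterates stay in $S_{p_j}\subset S_0$. Thus $W$ maps $S_0$ into the empty set. The algorithm must therefore stop at Step 1, and the number of evaluations is at most the length of $W$.

To bound that length, fix a letter $j$ and put $w_t=2^{t-m}w$ for $0\le t\le m$. Let $a(i,t)$ be the number of occurrences of $j$ in $U_{j+i}(w_t)$. By (2.1),
$$a(i,0)=0,\qquad a(0,t)\le2w_tr_j,\qquad a(i,t)\le2a(i,t-1)+a(i-1,t)\quad(i,t\ge1).$$
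Pascal's rule gives $a(i,t)\le2w_tr_j\binom{t+i}{i}$. Summing $a(i,m)$ over $0\le i\le h-j$, and then over $j$, yields (2.6). □

**Remark 2** For fixed $h$, take $r_j=4\kappa^{1/(h+1)}$ and $w=65(h+1)T$. Then (2.6) is $\mathcal O\big(\kappa^{1/(h+1)}T\log^h(2\kappa T)\big)$. Two radii already replace $\kappa$ by $\sqrt\kappa$, at the cost of one logarithm.

For comparison, we record what the ratio test achieves. The proof is in the Appendix.

**Proposition 1** *Suppose that A1 and A2 hold and that $T\ge1$. Method (1.2)–(1.3) finds an $\epsilon$-stationary point after $\mathcal O\big(T\log2\kappa+|\log(\Delta_0\bar L/\epsilon)|\big)$ evaluations of $f$ and $\nabla f$.*

## 3 Lower bounds

A *deterministic function-free method* receives $x_0,\epsilon,F,L,\bar L$. It chooses each evaluation point from these data and the derivatives observed so far. We allow it to see every existing derivative of positive order.

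Let $N^*(T,\kappa)$ be the least $N$ such that, in every dimension, some such method has an $\epsilon$-stationary point among its first $N$ evaluation points for all $f$ satisfying A1 and A2. Rescaling $x$ and $f$ shows that this number depends only on $T$ and $\kappa$.

### 3.1 Reduction to piecewise linear paths

We work in dimension one. The construction extends to any dimension by ignoring the other variables. After a translation and a rescaling,
$$x_0=0,\qquad\epsilon=\tfrac12,\qquad L=8,\qquad F=\kappa T/32,\qquad\bar LF=T/4.$$
Fix a method and $N\ge1$. Let $q_1,\dots,q_N$ be its first evaluation points on the function $x\mapsto-x$.

For an integer $i\ge0$, *cell $i$* is the interval $[i,i+1]$. We *mark* cell $0$, and the cells $\lfloor q_k-\frac12\rfloor$ and $\lfloor q_k+\frac12\rfloor$ whenever these indices are nonnegative. The set $X$ of marked cells satisfies $|X|\le3N$.

We say that the method *fails* if there is a $C^\infty$ function satisfying A1 and A2 for which none of its first $N$ evaluation points is $\epsilon$-stationary.

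**Lemma 6** *Let $z:\mathbb R\to\mathbb R$ be continuous, with $z(x)=x$ for $x\le0$. Suppose that $z$ has slope $-1$, $0$ or $1$ on each cell, and slope $1$ on each marked cell. If $z\le\kappa T/32$ and $z$ takes at most $T/32$ distinct values at its breakpoints, then the method fails.*

*Proof* Let $\eta$ be an even $C^\infty$ probability density supported in $[-\frac14,\frac14]$, with $\eta\le4$. Put $f=-z*\eta$. Then $f(0)=0$ and $f\ge-F$.

Breakpoints are integers, and the slope jumps by at most $2$ at each of them. Hence $|f''|\le8$. If $f''(x)\ne0$, then $x$ is within $\frac14$ of a breakpoint $c$, so $|f(x)+z(c)|\le\frac12$. Thus A2 holds with $\lambda=8$ on at most $T/32$ intervals of length at most one, and $\lambda=0$ elsewhere.

Finally, $f'=-1$ near every $q_k$. The method therefore selects the same points on $f$, and none of them is $\frac12$-stationary. □

The cost in A2 depends on the number of *values* at which $z$ turns, however often each value is used. Four values are enough against methods whose steps do not grow.

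**Proposition 2** *Suppose that $T\ge128$, that $0=q_1<q_2<\dots<q_N$, and that the increments $q_{k+1}-q_k$ are nonincreasing. If $N\le\kappa T/256$, then the method fails.*

*Proof* Let $p$ be the first index with $q_{p+1}-q_p<8$, or $p=N$ if there is none. For $k<p$, let $z$ increase on the cells marked by $q_k$, return at once to $0$, and wait there. From the first cell marked by $q_p$, let $z$ increase to $8N$ and then remain constant. This last segment covers all remaining marked cells. The breakpoint values lie in $\{0,1,2,8N\}$, so Lemma 6 applies. □

This covers the implementations of both AdaTrust variants in [9]. With a constant gradient, the test that allows the radius to grow never succeeds and the BFGS update is skipped, so the steps are nonincreasing.

### 3.2 A lower bound for all deterministic methods

Let $\mathcal B$ be a finite set of nonnegative integers with $0\in\mathcal B$ and $Z=\max\mathcal B>0$. We build a path with $z(0)=0$ by successive moves. At an integer $x$ with $z(x)=\beta\in\mathcal B$ and $\beta<Z$, we use the first applicable rule below.

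1. *Advance.* If cell $x$ is marked, move with slope $1$ to the next element of $\mathcal B$.
2. *Return.* If $\beta$ has a predecessor $\beta'$ in $\mathcal B$ and the $\beta-\beta'$ cells starting with cell $x$ are unmarked, move with slope $-1$ to $\beta'$.
3. *Wait.* Remain constant on cell $x$.

The construction halts if $z$ reaches $Z$. Otherwise it defines $z$ on $[0,\infty)$, with slope $1$ on marked cells and with all breakpoint values in $\mathcal B$.

For $\alpha<\beta$ in $\mathcal B$, a *passage of $[\alpha,\beta]$* is an interval $[x,x']$ with $z(x)=\alpha$, $z(x')=\beta$, and $\alpha<z<\beta$ on $(x,x')$. A passage consists of complete moves.

**Lemma 7** *Suppose that consecutive elements of $\mathcal B\cap[\alpha,\beta]$ differ by at most $g$. A passage of $[\alpha,\beta]$ that contains $p$ marked cells has length at most $3gp$.*

*Proof* Each advance starts on a marked cell and has length at most $g$. So there are at most $p$ advances, of total length at most $gp$. The returns have smaller total length, since $\beta>\alpha$.

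Inside the passage, the path waits only when a marked cell lies fewer than $g$ cells ahead. It then keeps waiting until that cell and advances. Hence the waits also have total length at most $gp$. □

We choose $\mathcal B$ by listing the gaps between its consecutive elements. Let $h\ge1$. Fix integers $1=g_1\le\dots\le g_{h+1}$ and positive integers $a_1,\dots,a_{h+1}$. Put $A_0=1$ and $A_j=a_1\cdots a_j$. The block $\mathcal B_0$ is the empty list, and
$$\mathcal B_j=a_j\text{ repetitions of }\big(\mathcal B_{j-1}\text{ followed by }A_{j-1}\text{ gaps of length }g_j\big).$$
By induction, $\mathcal B_j$ has $jA_j$ gaps, each at most $g_j$. Let $\mathcal B$ consist of $0$ and the partial sums of $\mathcal B_{h+1}$. We identify each copy of a block with the interval of values that it spans.

Next we group the marked cells at the same scales. Let $E_j$ be the union of all intervals $[x,x']$ with integer endpoints $0\le x<x'$ that contain at least $(x'-x)/(3g_j)$ marked cells. There are finitely many such intervals, and a minimal subcover uses each cell at most twice. Hence the total length of $E_j$ satisfies
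$$|E_j|\le6g_j|X|.\tag{3.1}$$
Moreover, $E_j\subset E_{j+1}$. Let $\mathcal I_j$ be the set of connected components of $E_j$. By Lemma 7, every passage of a copy of $\mathcal B_j$ lies in one member of $\mathcal I_j$.

For $I\in\mathcal I_1$, let $y_1(I)$ be the number of marked cells in $I$. For $1\le j\le h$, $J\in\mathcal I_j$ and $I\in\mathcal I_{j+1}$, define
$$c_j(J)=\mathbf 1[y_j(J)\ge a_j]+\frac{|J|}{A_jg_{j+1}},\qquad y_{j+1}(I)=\sum_{J\in\mathcal I_j,\ J\subset I}c_j(J).$$
Put $M_0=|X|$ and $M_j=\sum_{J\in\mathcal I_j}c_j(J)$.

**Lemma 8** *If $a_{h+1}>M_h$, $96hA_{h+1}\le T$ and $g_{h+1}\le\kappa$, then the method fails.*

*Proof* We claim that $y_j(I)\ge a_j$ whenever $I\in\mathcal I_j$ contains a passage of a copy of $\mathcal B_j$. For $j=1$, the passage contains at least $a_1$ advances, which start on distinct marked cells.

Assume the claim for $j$, and let $I\in\mathcal I_{j+1}$ contain a passage of a copy of $\mathcal B_{j+1}$. This block contains $a_{j+1}$ copies of $\mathcal B_j$. For each copy $[\alpha,\beta]$, take the first visit to $\beta$ within the passage and the last preceding visit to $\alpha$. This gives $a_{j+1}$ smaller passages. Since $z$ is $1$-Lipschitz, consecutive ones are at least $A_jg_{j+1}$ apart.

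Each smaller passage lies in some $J\in\mathcal I_j$ with $J\subset I$, and $y_j(J)\ge a_j$ by induction. If $J$ contains $p\ge1$ of them, then $|J|\ge(p-1)A_jg_{j+1}$, so $p\le c_j(J)$. Summing over $J$ proves the claim for $j+1$.

If $z$ reached $Z$, there would be a passage of $\mathcal B_{h+1}$, and the claim would give $a_{h+1}\le M_h$. So $z$ never reaches $Z$. Finally,
$$|\mathcal B|=(h+1)A_{h+1}+1\le3hA_{h+1}\le T/32,\qquad Z\le|\mathcal B|\,g_{h+1}\le\kappa T/32,$$
and Lemma 6 applies. □

It remains to choose the $a_j$. Let $\nu_j(a)$ be the number of $I\in\mathcal I_j$ with $y_j(I)\ge a$. This function does not depend on $a_j,\dots,a_{h+1}$, so the choices can be made successively. By (3.1),
$$M_j\le\nu_j(a_j)+\frac{6|X|g_j}{A_jg_{j+1}}.\tag{3.2}$$
Also,
$$\nu_j(1)+\sum_{i\ge1}2^{i-1}\nu_j(2^i)\le\sum_{I\in\mathcal I_j}y_j(I)\le M_{j-1},\tag{3.3}$$
because a component with $2^i\le y_j(I)<2^{i+1}$, $i\ge0$, contributes exactly $2^i$ to the left side.

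**Theorem 2** *Let $h\ge1$ be an integer.*

*(a) If $\sigma\ge1$ is an integer with $\sigma^{h(h+1)/2}\le\kappa$ and $192h\,4^{\sigma h}\le T$, then*
$$N^*(T,\kappa)\ge\frac{T\sigma^h}{4032h^2}.$$

*(b) If $r\ge1$ and $p\ge0$ are integers with $r^h\le\kappa$ and $96h\,2^p\le T$, then*
$$N^*(T,\kappa)\ge\min\left\{\frac16\binom hp,\ \frac r{36h}\right\}.$$

*Both bounds hold already for $C^\infty$ functions of one variable.*

*Proof* In each part we take $N$ below the stated bound and show that the method fails.

(a) Put $g_{j+1}=\sigma^jg_j$, so that $g_{h+1}\le\kappa$. Choose $a_j$ to minimize $a\,\nu_j(a)$ over $a\in\{1,2,4,\dots,2^{2\sigma-2}\}$. On the left of (3.3), these quantities have coefficients $1,\frac12,\dots,\frac12$, whose sum is $\sigma$. Hence $a_j\nu_j(a_j)\le M_{j-1}/\sigma$, and (3.2) gives
$$\sigma^jA_jM_j\le\sigma^{j-1}A_{j-1}M_{j-1}+6|X|.$$
It follows that
$$A_hM_h\le(1+6h)|X|\sigma^{-h}\le21hN\sigma^{-h}\le\frac T{192h}.$$
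We also have $A_h\le4^{\sigma h}\le T/(192h)$. With $a_{h+1}=\lfloor M_h\rfloor+1$ we obtain $A_{h+1}\le T/(96h)$, and Lemma 8 applies.

(b) Put $g_{j+1}=rg_j$ and $R(a,t)=\sum_{i=0}^t\binom ai$. Then $R(a,0)=R(0,t)=1$, and
$$R(a,t)=R(a-1,t)+R(a-1,t-1)\qquad(a,t\ge1).$$
Start with $t_0=p$. By (3.3), $\nu_j(1)+\nu_j(2)\le M_{j-1}$. We can therefore choose $a_j\in\{1,2\}$, with $t_j=t_{j-1}-(a_j-1)\ge0$, such that
$$\frac{\nu_j(a_j)}{R(h-j,t_j)}\le\frac{M_{j-1}}{R(h-j+1,t_{j-1})}.$$
When $t_{j-1}=0$, the choice $a_j=1$ works. Using (3.2), $R\ge1$ and $A_j\ge1$, we get
$$M_h\le\frac{|X|}{R(h,p)}+\frac{6h|X|}r<1.$$
Take $a_{h+1}=1$. Then $A_{h+1}\le2^p$, and Lemma 8 applies. □

### 3.3 The optimal complexity

We now combine the two theorems.

**Theorem 3** *Let $T\to\infty$, with $\kappa=\kappa(T)\ge1$. For deterministic function-free methods under A1 and A2, the following hold.*

*(a) If $\kappa\le\ln T$, then $N^*(T,\kappa)=\Theta(\kappa T)$.*

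*(b) If $\ln\kappa/\ln\ln T\to\infty$ and $\ln\kappa/\ln^2T\to0$, then*
$$N^*(T,\kappa)=T\exp\left((1+o(1))\sqrt{\ln\kappa\,\ln\frac{\ln^2T}{\ln\kappa}}\right).$$
*In particular, if $\ln\kappa=\Theta(\ln T)$, the exponent is $(1+o(1))\sqrt{\ln\kappa\,\ln\ln\kappa}$.*

*(c) If $\ln^3T\le\ln\kappa\le T$, then $N^*(T,\kappa)=(\ln\kappa)^{\Theta(\ln T)}$.*

*Proof* Write $\tau=\ln T$ and $\ell=\ln\kappa$. In Theorem 1 we take $s_0$ and $w$ to be powers of two that satisfy (2.4), with $w\le130(h+1)T$.

(a) For the upper bound, use Theorem 1 with $h=0$ and $r_0=4\kappa$. For the lower bound, use Theorem 2(a) with $h=1$ and $\sigma=\max\{1,\lfloor\kappa/2\rfloor\}\ge\kappa/4$. Its hypotheses hold for large $T$, since $4^\sigma\le\max\{4,T^{\ln2}\}$.

(b) Put $\xi=\ln(\tau^2/\ell)$ and $H=2\sqrt{\ell/\xi}$. We have $\xi\to\infty$, and $\xi\le2\ln\tau$ eventually. Consequently,
$$H\to\infty,\qquad\frac\tau H=\frac12\sqrt\xi\,e^{\xi/2},\qquad\sqrt{\ell\xi}=\tau\sqrt{\xi e^{-\xi}}=o(\tau).$$
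Suppose that $\sigma=\Theta(\tau/H)$ and $h=\sqrt{2\ell/\ln\sigma}+\mathcal O(1)$. Then
$$\ln\sigma\sim\xi/2,\qquad h\sim H,\qquad h\ln\sigma\sim\sqrt{\ell\xi},\qquad h=o(\sqrt{\ell\xi}).\tag{3.4}$$

For the lower bound, take $\sigma=\lfloor\tau/(3H)\rfloor$, and let $h$ be maximal with $\sigma^{h(h+1)/2}\le\kappa$. Then (3.4) holds, and $192h4^{\sigma h}=T^{(\ln4)/3+o(1)}\le T$. Theorem 2(a) gives the required estimate.

For the upper bound, take $\sigma=\lceil3\tau/H\rceil$, let $h$ be minimal with $\sigma^{h(h+1)/2}\ge\kappa$, and put $r_j=4\sigma^j$. By (3.4), the integer $m$ of Theorem 1 satisfies $m\sim\tau/\ln2$. Hence $m+1+h\le\sigma h$ eventually. For $0\le i\le h$,
$$\binom{m+1+i}i\le\frac{(\sigma h)^i}{i!}\le\sigma^ie^h.$$
So (2.6) is at most $8w(h+1)e^h\sigma^h=T\exp\big((1+o(1))\sqrt{\ell\xi}\big)$.

(c) For the upper bound, take $r_j=4$ and $h=\lceil\log_4\kappa\rceil$. Since $\ell\le T$, we have $m=\mathcal O(\tau)$. Then (2.6) is at most $8w(h+1)^{m+2}=\ell^{\mathcal O(\tau)}$.

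For the lower bound, use Theorem 2(b) with
$$h=\lfloor\sqrt\ell\rfloor,\qquad p=\lfloor\tau/2\rfloor,\qquad r=\lfloor e^{\sqrt\ell}\rfloor.$$
Then $r^h\le\kappa$, and $96h2^p\le96T^{(1+\ln2)/2}\le T$ eventually. Since $\tau\le\ell^{1/3}$, for large $T$ we have
$$\binom hp\ge(h/p)^p\ge\ell^{p/6},\qquad\sqrt\ell\ge\tau\ell^{1/6}.$$
Both terms of the minimum are therefore at least $\ell^{\Omega(\tau)}$. □

Knowledge of the constants matters little for the upper bounds.

**Corollary 1** *There is one deterministic gradient-only method, with no input other than $x_0$, that satisfies the upper bounds of Theorem 3(b) and (c) up to an additional factor $(1+|\ln(L/\epsilon)|)^2$.*

*Proof* For each $q\in\mathbb Z$ and all positive integers $\sigma,h,p$, consider the run of Algorithm 1 from $x_0$ with $s_0=2^q$, $r_j=4\sigma^j$ and $w=2^p$. Use the step in (1.2), and stop early only at a zero gradient. The run does not depend on $\epsilon$.

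Give this run the weight $\pi=((1+|q|)\sigma hp)^2$. Interleave all runs, performing the $i$th evaluation of each in increasing order of $i\pi$. The reciprocals of the weights have a finite sum. Hence the first $N$ evaluations of any run are completed after $\mathcal O(\pi N)$ evaluations in total.

The runs used in Theorem 3 have $|q|=\mathcal O(1+|\ln(L/\epsilon)|)$. In part (c), $\sigma hp=\ell^{\mathcal O(1)}$, which the bound absorbs. In part (b), $\sigma hp=\tau^{\mathcal O(1)}$, which is absorbed because $\ln\tau=o(\sqrt{\ell\xi})$. Indeed, if $\ell\le\tau$, then $\xi\ge\ln\tau$, and $\ell/\ln\tau\to\infty$ by assumption. If $\ell>\tau$, then $\ell\xi\ge\tau$ eventually. □

## 4 Conclusion

A nonmonotone sequence of radii lets a deterministic method exploit low mean curvature without evaluating the objective. When $\kappa=L/\bar L$ and $T=\bar LF\epsilon^{-2}$ are polynomially related, it reduces the overhead from $\kappa$ to $\exp\big((1+o(1))\sqrt{\ln\kappa\ln\ln\kappa}\big)$. The constant in this exponent cannot be improved by any deterministic use of the observed derivatives. When $\ln^3T\le\ln\kappa\le T$, function values make the difference between a polynomial and a superpolynomial number of evaluations for deterministic methods.

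These are worst-case results, and we make no claim about the practical speed of Algorithm 1. Theorem 3 does not cover the transitions between its three ranges. The lower bounds do not apply to randomized methods or to methods that evaluate $f$ occasionally, and we leave both cases open.

## Appendix

**Proof of Lemma 2**

Levels that are not $s$-regular lie in $(f(x_0)-F,f(x_0)]$, so the set is finite. Let $b$ be its largest element, and take $u$ violating (2.5). After replacing $u$ by $\max\{u,s\}$, we have $u\ge s$ and $\mu(b-u,b)>u/(8s)$. The interval $[b-u,b]$ contains at most
$$1+u/\delta\le2u/\delta<16(s/\delta)\,\mu(b-u,b)$$
elements of the set. Remove them and repeat. The resulting intervals are disjoint, so their masses sum to at most $T$. □

**Proof of Lemma 3**

Put $\Psi(t)=\mu(t,b)-(b-t)/(2s)$. This function is continuous and tends to $-\infty$ as $t\to-\infty$. Let $b'$ maximize it over $t\le b-s/4$.

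For $u>0$, the inequality $\Psi(b'-u)\le\Psi(b')$ gives $\mu(b'-u,b')\le u/(2s)$. Hence $b'$ is $(s/4)$-regular.

Write $v=(b-b')/s$. From $\Psi(b')\ge\Psi(b-s/4)\ge-1/8$ and the regularity of $b$, we obtain
$$4v-1\le8\mu(b',b)\le\max\{1,v\}.$$
This forces $v\le1/2$. □

**Proof of Proposition 1**

Normalize $\epsilon=1$, and consider any finite number of iterations before termination. A successful iteration with radius $s$ lowers $f$ by at least $s/2$. By Lemma 1 with $b=f(x_k)$ and $\gamma=\|\nabla f(x_k)\|$, a failure with radius $s$ implies that $f(x_k)$ is not $s$-regular. In particular, $s>1/(8L)$.

Failures with radius $s$ alternate with successes with radius $s/2$. The levels at which these failures occur are therefore at least $s/4$ apart, and Lemma 2 bounds their number by $64T$. At most $4+\log_2\kappa$ radii of the form $2^i\Delta_0$ lie in $(1/(8L),1/\bar L]$.

There are at most $4T$ successes with radius greater than $1/(2\bar L)$. By the same alternation, there are at most $4T+1+|\log_2(\Delta_0\bar L)|$ failures with radius greater than $1/\bar L$. So the total number of failures obeys the stated bound.

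Finally, a success requires a radius at most $2F$. The radius thus never exceeds $\max\{\Delta_0,4F\}$. Hence successes outnumber failures by at most $\max\{0,\log_2(4T/(\Delta_0\bar L))\}$. □
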